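\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Err{\mathrm{Err}}
\def\UE{\mathrm{UE}}
\def\CB{\mathrm{CB}}
\def\Pois{\mathrm{Pois}}
\def\Binom{\mathrm{Binom}}
\def\newY{{\tilde Y}}

\title{A Short Proof of the Noiseless Limit of the Coupled Bootstrap \\
in the Poisson Means Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Oliveira, Lei, and Tibshirani on test
error estimation in the Poisson means problem. The theorem says that the
coupled bootstrap (CB) estimator, with infinitely many bootstrap draws, tends to
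the unbiased estimator from Hudson's lemma as the binomial noise level $p$ tends
to zero. Our proof rests on an exact formula: for every $p$, the
infinite-bootstrap estimator is the conditional mean of Hudson's estimator
computed on the thinned data. This formula follows from shifting the index in a
finite sum. The limit is then immediate, because the thinned data equal the
original data with probability tending to one. The same shift shows that the
limit is unbiased. The argument covers any algorithm and any Bregman divergence.
\end{abstract}

\section{Introduction}

We consider test error estimation in the Poisson means problem. The data
$Y \in \Z_+^n$ have independent entries $Y_i \sim \Pois(\mu_i)$, with
$\mu \in \R_+^n$, which we abbreviate by $Y \sim \Pois(\mu)$. An \emph{algorithm}
is any map $g : \Z_+^n \to \R^n$, viewed as an estimator of $\mu$. Its
\emph{test error} is
\[
\Err(g) = \E[D_\phi(\newY, g(Y))], \quad \text{where} \quad
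D_\phi(a,b) = \phi(a) - \phi(b) - \langle \nabla\phi(b), a-b \rangle \geq 0,
\]
and $\newY$ is an independent copy of $Y$. The function
$\phi : \R^n \to \R \cup \{+\infty\}$ is convex, and finite on $\R_+^n$. Our one
standing assumption is that
\begin{equation}
\label{eq:assume}
\text{$\phi$ is finite and differentiable at $g(Y)$, almost surely.}
\end{equation}
This is automatic when $\phi$ is differentiable on all of $\R^n$, as for squared
loss. For Poisson deviance it says that $g(Y)$ has positive entries.

Let $S = \{z \in \Z_+^n : z_i = 0 \text{ whenever } \mu_i = 0\}$. Every point of
$S$ has positive probability, so \eqref{eq:assume} holds at $g(z)$ for every
$z \in S$. Also, if $y \in S$, then $S$ contains each integer vector $z$ with
$0 \leq z \leq y$ componentwise. We write $e_i$ for the $i$th standard basis
vector, and $|z| = \sum_i z_i$.

\subsection{Unbiased estimation}

For $z \in S$, define
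\begin{equation}
\label{eq:u}
\begin{gathered}
G(z) = \nabla\phi(g(z)), \qquad
A(z) = D_\phi(z, g(z)) + \langle G(z), z \rangle, \\
u(z) = A(z) - \sum_{i=1}^n z_i \, G_i(z - e_i).
\end{gathered}
\end{equation}
We set $G = 0$ off $S$; these values only ever occur with weight zero. The
estimator based on the lemma of \citet{hudson1978} is $\UE(g) = u(Y)$.

One point of notation needs care. \citet{oliveira2022} display the last sum in
$u(Y)$ as $\langle \nabla\phi(g_-(Y)), Y \rangle$, where $g_-(Y)$ has entries
$g_i(Y - e_i)$. The two expressions agree when $\phi$ is a sum of functions of
single coordinates, which includes squared loss and Poisson deviance. For
general $\phi$, the sum in \eqref{eq:u} is the one that their proof arrives at,
and their theorem must be read with it. Appendix \ref{app:nonseparable} shows
that the other reading is false.

\subsection{Summary of contributions}

The paper is organized as follows. Theorem and equation numbers attributed to
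\citet{oliveira2022} refer to the arXiv version.

\begin{itemize}
\item In Section \ref{sec:cb}, we show that the infinite-bootstrap CB estimator
  is exactly an average of $u$ over thinned copies of the data.

\item In Section \ref{sec:limit}, we deduce the noiseless limit theorem, Theorem
  1 of \citet{oliveira2022}. The proof uses no result from that paper, and does
  not assume Hudson's lemma.

\item In Section \ref{sec:bv}, we use the same formula to find the limit of the
  irreducible variance.
\end{itemize}

\subsection{Related work}

The estimator and the theorem studied here are due to \citet{oliveira2022}.
Their proof takes limits of the terms of the estimator separately. One term
carries a factor $1/p$, and they handle it by partitioning the possible noise
vectors and determining which parts survive as $p \to 0$. Unbiasedness is then
obtained from Hudson's lemma and Efron's optimism theorem \citep{efron2004}. In
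our proof the factor $1/p$ disappears before any limit is taken, so no partition
is needed, and one lemma gives both halves of the theorem. \citet{monroy2024}
obtain related small-noise limits for squared loss in several exponential
families, including the Poisson; their general statement assumes an analytic
estimator. Validation by binomial thinning, averaged over the noise, appears
earlier in \citet{brown2013}, and \citet{leiner2021} develop such splittings
more broadly.

The Gaussian version of the noiseless limit is in \citet{oliveira2024}. The
closest precedent we know for our approach is also Gaussian: \citet[Proposition
1]{liu2024} show that, at a fixed noise level, a noise-averaged form of their
estimator equals Stein's unbiased risk estimate for a smoothed algorithm.

Our only tool, Lemma \ref{lem:shift}, is classical. Its Poisson case is the
identity of \citet{chen1975} and \citet{hudson1978}, and its binomial case is
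the Stein identity for that distribution; see \citet{ehm1991}, and
\citet{ley2017} for the general form. Our contribution is to apply it to the
bootstrap noise, conditionally on the data. We have not found the resulting
formula \eqref{eq:exact} in the literature.

\section{Coupled bootstrap estimator}
\label{sec:cb}

We recall the estimator, and then compute its average over the noise.

\subsection{Definition}

Fix $0 < p < 1$. Given $Y$, draw $\omega_i \sim \Binom(Y_i, p)$ independently,
and put
\[
Y^* = Y - \omega, \qquad Y^\dagger = \frac{1-p}{p} \, \omega.
\]
The estimator $\CB_p(g)$ is the average of
$D_\phi(Y^\dagger, g(Y^*)) + \phi(Y^*) - \phi(Y^\dagger)$ over $B$ independent
draws of $\omega$. As $B \to \infty$, it tends to the \emph{infinite-bootstrap}
estimator
\[
\CB_p^\infty(g) = \E\big[ D_\phi(Y^\dagger, g(Y^*)) + \phi(Y^*) -
\phi(Y^\dagger) \,\big|\, Y \big].
\]
The quantity being averaged is affine in $Y^\dagger$. Indeed, expanding $D_\phi$
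on both sides shows that
\begin{equation}
\label{eq:affine}
D_\phi(t, g(z)) + \phi(z) - \phi(t) = A(z) - \langle G(z), t \rangle,
\quad z \in S, \; t \in \R_+^n.
\end{equation}

\subsection{An exact formula}

\begin{lemma}
\label{lem:shift}
Let $Z \in \Z_+^n$ have mass function $q$. Fix $i$, and suppose that
$(z_i + 1) \, q(z + e_i) = m(z) \, q(z)$ for all $z \in \Z_+^n$. If
$m(Z) h(Z)$ is integrable, then so is $Z_i \, h(Z - e_i)$, and the two have the
same mean.
\end{lemma}

\begin{proof}
Shifting the index by $e_i$,
\[
\sum_{z : z_i \geq 1} z_i \, q(z) \, h(z - e_i)
= \sum_z (z_i + 1) \, q(z + e_i) \, h(z)
= \sum_z m(z) \, q(z) \, h(z).
\]
The series have the same terms, and the last converges absolutely.
\end{proof}

\begin{proposition}
\label{prop:exact}
For every $0 < p < 1$, almost surely,
\begin{equation}
\label{eq:exact}
\CB_p^\infty(g) = \E[u(Y^*) \,|\, Y].
\end{equation}
\end{proposition}

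\begin{proof}
Condition on $Y = y \in S$. Then $Y^*$ has the finitely supported mass function
$q(z) = \prod_j \binom{y_j}{z_j} (1-p)^{z_j} p^{y_j - z_j}$, which satisfies
\[
(z_i + 1) \, q(z + e_i) = \frac{1-p}{p} (y_i - z_i) \, q(z).
\]
Thus Lemma \ref{lem:shift} applies with $m(Y^*) = Y_i^\dagger$ and $h = G_i$.
Using \eqref{eq:affine} and then the lemma,
\[
\CB_p^\infty(g)
= \E\Big[ A(Y^*) - \sum_{i=1}^n Y_i^\dagger \, G_i(Y^*) \,\Big|\, Y \Big]
= \E\Big[ A(Y^*) - \sum_{i=1}^n Y_i^* \, G_i(Y^* - e_i) \,\Big|\, Y \Big].
\qedhere
\]
\end{proof}

\section{Noiseless limit}
\label{sec:limit}

We can now prove the theorem of \citet{oliveira2022}.

\begin{theorem}
\label{thm:limit}
Let $Y \sim \Pois(\mu)$, and let $g$ and $D_\phi$ be any algorithm and Bregman
divergence satisfying \eqref{eq:assume}. Then
\[
\lim_{p \to 0} \CB_p^\infty(g) = \UE(g), \quad \text{almost surely}.
\]
The limit is unbiased: if $\Err(g) < \infty$, then $\UE(g)$ is integrable with
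mean $\Err(g)$.
\end{theorem}

\begin{proof}
\emph{The limit.} Given $Y = y$, the vector $Y^*$ lies in the finite set
$\{z : 0 \leq z \leq y\}$, which does not depend on $p$. It equals $y$ with
probability $(1-p)^{|y|} \to 1$. Hence the right side of \eqref{eq:exact} tends
to $u(y)$.

\emph{Unbiasedness.} By \eqref{eq:affine},
\[
D_\phi(\newY, g(Y)) = A(Y) - \langle G(Y), \newY \rangle + \phi(\newY) - \phi(Y).
\]
The left side is integrable, and by independence it stays so when either $Y$ or
$\newY$ is fixed at a point of $S$. Fixing in turn $Y = 0$, $\newY = 0$, and
$\newY = e_i$ (for $\mu_i > 0$) shows that $\phi(\newY)$, $A(Y)$, and
$\mu_i G_i(Y)$ are integrable. Taking expectations, the $\phi$ terms cancel, so
\[
\Err(g) = \E\Big[ A(Y) - \sum_{i=1}^n \mu_i \, G_i(Y) \Big] = \E[u(Y)].
\]
The last step is Lemma \ref{lem:shift} with $m = \mu_i$, since the Poisson mass
function satisfies $(z_i + 1) \, q(z + e_i) = \mu_i \, q(z)$.
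\end{proof}

This completes the proof; the rest of the paper is supplementary. The case
$\Err(g) = \infty$ is treated in Appendix \ref{app:infinite}, where we show that
$\E[\UE(g)] = \Err(g)$ whenever the left side is defined. This includes every
$g$ that meets the moment conditions under which \citet[Proposition
1]{oliveira2022} state unbiasedness.

\section{Bias and variance}
\label{sec:bv}

Formula \eqref{eq:exact} also describes the first two moments of
$\CB_p^\infty(g)$. Write $\Err_p(g)$ for the test error when $\mu$ is replaced
by $(1-p)\mu$. The proof of the next result is in Appendix \ref{app:bv}.

\begin{corollary}
\label{cor:bv}
If $\Err(g) < \infty$, then $\E[\CB_p^\infty(g)] = \Err_p(g)$. If
$\E[\UE(g)^2] < \infty$, then
\[
\Var[\CB_p^\infty(g)] \leq \Var[u(Y^*)] \quad \text{and} \quad
\lim_{p \to 0} \Var[\CB_p^\infty(g)] = \Var[\UE(g)].
\]
\end{corollary}

The first statement is known \citep[Corollary 1]{oliveira2022}. The variance of
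$\CB_p^\infty(g)$ is what those authors call the irreducible variance, and their
Proposition 6 gives an upper bound on its limit.

\section{Discussion}

The two uses of Lemma \ref{lem:shift} explain why the theorem holds. The ratio
$(z_i + 1) q(z + e_i) / q(z)$ equals $\mu_i$ for the law of the data, and equals
$Y_i^\dagger$, at $z = Y^*$, for the conditional law of the thinned data. So the
correction in Hudson's estimator, which stands in for the unknown mean in the
first case, stands in for the synthetic test vector in the second.

Our results concern the infinite-bootstrap estimator. For finite $B$ there is
additional Monte Carlo variance, which can grow as $p \to 0$; see
\citet[Section 4]{oliveira2022}.

\appendix

\section{Additional details for Section \ref{sec:limit}}

\subsection{Nonseparable losses}
\label{app:nonseparable}

Take $n = 2$, $\mu_1, \mu_2 > 0$, $g(z) = z$, and
$\phi(x) = x_1^2 + x_1 x_2 + x_2^2$. Consider the event $Y = (1,1)$, which has
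positive probability. By \eqref{eq:affine}, the quantity averaged in
$\CB_p^\infty(g)$ equals $6$ if $Y^* = (1,1)$, equals $2 - (1-p)/p$ if $Y^*$ is
$(1,0)$ or $(0,1)$, and equals $0$ if $Y^* = (0,0)$. Therefore
\[
\CB_p^\infty(g) = 6(1-p)^2 + 2p(1-p) \Big( 2 - \frac{1-p}{p} \Big) = 4(1-p).
\]
This tends to $u(1,1) = 6 - 1 - 1 = 4$. But $g_-(Y) = (0,0)$, so using
$\langle \nabla\phi(g_-(Y)), Y \rangle$ in place of the sum in \eqref{eq:u}
would give $6$.

\subsection{Infinite test error}
\label{app:infinite}

\begin{proposition}
Assume \eqref{eq:assume}. Then $\E[\UE(g)] = \Err(g)$ whenever the left side is
defined in $[-\infty, \infty]$. It is defined if $\E|G_i(Y)| < \infty$ for all
$i$.
\end{proposition}

\begin{proof}
Subtracting an affine function from $\phi$ changes neither $D_\phi$ nor $u$, and
shifts $G$ by a constant. Subtracting the tangent plane at $g(0)$, we may
therefore assume $\phi \geq 0$. Then \eqref{eq:affine} with $t = 0$ gives
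$A \geq -\phi(0)$. If each $G_i(Y)$ is integrable, then so is each
$Y_i G_i(Y - e_i)$ by Lemma \ref{lem:shift}. Hence $u(Y)$ has an integrable
negative part, which proves the second claim.

For the first claim, by Theorem \ref{thm:limit} it is enough to show that
$\Err(g) = \infty$ forces the positive part of $u(Y)$ to have infinite mean. For
an integer $K \geq 1$, apply Lemma \ref{lem:shift} to $Y$ with the finitely
supported function $h(z) = G_i(z) 1\{|z| < K\}$, and then use \eqref{eq:affine}
with $t = \mu$:
\begin{align*}
\E\big[ u(Y) 1\{|Y| \leq K\} \big]
&= \E\big[ (A(Y) - \langle G(Y), \mu \rangle) 1\{|Y| < K\} \big]
  + \E\big[ A(Y) 1\{|Y| = K\} \big] \\
&\geq \E\big[ (D_\phi(\mu, g(Y)) + \phi(Y)) 1\{|Y| < K\} \big]
  - \phi(\mu) - \phi(0).
\end{align*}
For fixed $z \in S$, we have
$\E[D_\phi(\newY, g(z))] = D_\phi(\mu, g(z)) + \E[\phi(Y)] - \phi(\mu)$. By
monotone convergence, the lower bound above thus tends to
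$\Err(g) - \phi(0) = \infty$ as $K \to \infty$.
\end{proof}

The mean of $\UE(g)$ can fail to exist, so some qualification is necessary. Take
$n = 1$, $\mu = 1$, and squared loss, and let $g(z) = z!$ for even $z$ and
$g(z) = 0$ for odd $z$. Then $u(z) = z^2 + (z!)^2$ for even $z$, and
$u(z) = z^2 - 2 \cdot z!$ for odd $z$. The positive and negative parts of $u(Y)$
both have infinite mean.

\section{Proof of Corollary \ref{cor:bv}}
\label{app:bv}

By the thinning property of the Poisson distribution,
$Y^* \sim \Pois((1-p)\mu)$. Thus $Y^*$ also has support $S$, and
\[
\frac{\P(Y^* = z)}{\P(Y = z)} = e^{p|\mu|} (1-p)^{|z|}, \quad z \in S.
\]
This ratio is at most $e^{|\mu|}$, and tends to $1$ as $p \to 0$. In particular,
$\Err_p(g) \leq e^{2|\mu|} \Err(g)$. If $\Err(g) < \infty$, then
\eqref{eq:exact} and Theorem \ref{thm:limit}, applied with mean $(1-p)\mu$, give
$\E[\CB_p^\infty(g)] = \E[u(Y^*)] = \Err_p(g)$.

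Now suppose that $\E[u(Y)^2] < \infty$. The variance inequality follows from
\eqref{eq:exact} and the law of total variance. By dominated convergence,
$\E[u(Y^*)^k] \to \E[u(Y)^k]$ for $k = 1, 2$. Hence
$\E[\CB_p^\infty(g)] \to \E[u(Y)]$, and
\[
\E[u(Y)^2] \leq \liminf_{p \to 0} \E[\CB_p^\infty(g)^2]
\leq \limsup_{p \to 0} \E[\CB_p^\infty(g)^2]
\leq \lim_{p \to 0} \E[u(Y^*)^2] = \E[u(Y)^2].
\]
The first inequality is Fatou's lemma with Theorem \ref{thm:limit}, and the last
is Jensen's inequality with \eqref{eq:exact}. Both moments converge, and so does
the variance.

\end{document}
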